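# The Fritz John Conditions as Sufficient Conditions in Nonconvex Formulations of Polytopes

Claude

*Autonomous unpublished manuscript*

## PURPOSE AND SCOPE

Mangasarian and Fromovitz [1] opened their paper on the Fritz John conditions with the wish for one optimality criterion that is both necessary and sufficient, and they named convexity as the usual price. They also observed that a poor way of writing the constraints can make the conditions hold at every feasible point. This suggests the opposite question. When can a good formulation, convex or not, make the conditions sufficient, and how large must it be?

We answer this question for the minimization of arbitrary linear functions over a fixed polytope. Call a continuously differentiable formulation *exact* if, for every cost vector, each point satisfying the Fritz John conditions is a global solution. We show that the least number of inequalities in an exact formulation is determined, up to a factor proportional to the dimension, by the cones of the polytope at its vertices. It is the number of inequalities that a *linear* formulation needs for the worst single cone.

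The main result is effective. For polytopes with 0/1 vertices, suppose that one vertex, and a linear formulation of the cone at any given vertex, can be computed in polynomial time. Then an exact formulation with linear inequalities and quadratic equalities can be written down in polynomial time. The converse holds when vertices can be lifted to feasible points in polynomial time.

In particular, the perfect matching polytope is the projection of the feasible set of a quadratically constrained program of polynomial size in which the Fritz John conditions characterize global optimality. We show that every exact differentiable convex formulation of this polytope is exponentially large. So is every exact formulation with linearly independent active gradients. For the cut polytope, all exact formulations are exponentially large.

## 1. Introduction

Let $P\subset E^d$ be a polytope with more than one point. For $c\in E^d$, consider the problem

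$$\text{Minimize } c'\Phi(z)\ \text{ subject to }\ g_i(z)\le 0\ \ (i=1,\dots,m),\qquad h_j(z)=0\ \ (j=1,\dots,k). \tag{1.1}$$

Here $g_i$, $h_j$ and $\Phi:E^n\to E^d$ are continuously differentiable on $E^n$ and do not depend on $c$. Let $S$ be the feasible set. We call $(\Phi,g,h)$ a *formulation* of $P$ if the convex hull of $\Phi(S)$ is $P$. Every vertex of $P$ then lies in $\Phi(S)$, and (1.1) has the value $\min_{x\in P}c'x$.

**THE FRITZ JOHN CONDITIONS** [1, 2]. *At a solution $\bar z$ of (1.1) there are multipliers $u_0,\dots,u_m\ge0$ and $\lambda_1,\dots,\lambda_k$, not all zero, with*

$$u_0\nabla(c'\Phi)(\bar z)+\sum_i u_i\nabla g_i(\bar z)+\sum_j\lambda_j\nabla h_j(\bar z)=0,\qquad u_ig_i(\bar z)=0\quad(1\le i\le m). \tag{1.2}$$

A feasible point with such multipliers is a *Fritz John point* for $c$. The *Mangasarian–Fromovitz qualification* holds at $\bar z$ if the $\nabla h_j(\bar z)$ are linearly independent and some vector orthogonal to them has a negative inner product with the gradient of every active $g_i$. It forces $u_0>0$ [1, Section 3].

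The formulation is *exact* if, for every $c$, every Fritz John point solves (1.1). Since (1.2) involves only the gradient of the objective, the conditions are then also sufficient for every objective $f(\Phi(z))$ with $f$ convex and differentiable.

The *extension complexity* $\operatorname{xc}(Q)$ of a polyhedron $Q$ is the least number of inequalities in a system of linear inequalities and equalities whose solution set has $Q$ as an affine image. For a vertex $v$ of $P$, let $K_v=v+\operatorname{cone}(P-v)$. This is the set defined by the constraints of $P$ that are active at $v$. Put

$$\ell(P)=\max_v\ \operatorname{xc}(K_v). \tag{1.3}$$

Sufficiency without convexity has been studied under the name of invexity [3, 4]. That theory describes when a given program has the property, but not how small such a program can be. The size of linear formulations has been studied since Yannakakis [5]. For the perfect matching polytope $P_N$ of the complete graph on an even number $N$ of nodes, Rothvoss [6] proved

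$$\operatorname{xc}(P_N)\ge 2^{\Omega(N)}. \tag{1.4}$$

A recent preprint [7] gives an exponential bound for semidefinite formulations as well. In contrast, Ventura and Eisenbrand [8] found a small linear formulation of each vertex cone of $P_N$, and Walter and Weltge [9] studied the extension complexity of vertex cones in general. These results give a different program at each vertex. Our contribution is to join exponentially many such programs into one small program without creating false Fritz John points.

Other ways around (1.4) give up the projection onto the polytope. One uses a linear program that simulates a decision algorithm [10], and another uses the difference of two linear programs [11]. On the nonconvex side, the closest work is that of Levin, Kileel and Boumal [12], who determine when a given parametrization by a manifold preserves stationary points. Identity (2.1) below is the counterpart, for inequality constraints, of their Theorem 2.4.

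Two devices in the proofs are borrowed. The linear relaxation of a Boolean circuit is classical [5, 13]. Shifted grids come from dimension theory, and shifted samples are used in a similar way to extract bits from real numbers in [14].

A prime denotes transposition, and $D\Phi$ is the Jacobian of $\Phi$. Polynomial time refers to the binary model. Section 2 determines the size of exact formulations, and Section 3 constructs quadratic ones. Section 4 shows that convexity and linear independence each have an exponential cost for matching.

## 2. The Size of Exact Formulations

We begin with what exactness forces. For $z\in S$, let $L(z)$ be the cone of vectors $\xi$ with $\nabla h_j(z)'\xi=0$ for all $j$ and $\nabla g_i(z)'\xi\le0$ for all active $i$.

**LEMMA 1.** *In an exact formulation, the Mangasarian–Fromovitz qualification holds at every $z\in S$, and*

$$D\Phi(z)\,L(z)=\operatorname{cone}(P-\Phi(z)). \tag{2.1}$$

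PROOF. If the qualification fails at $z$, then (1.2) has a nonzero solution with $u_0=0$. This follows from the dependence of the $\nabla h_j(z)$, or else from Motzkin's transposition theorem. Thus $z$ is a Fritz John point for every $c$, and $\Phi(z)$ minimizes every linear function on $P$. This is impossible.

Hence $\Phi(z)$ minimizes $c'x$ on $P$ if and only if (1.2) holds with $u_0=1$. By Farkas' lemma, the latter means that $c$ is nonnegative on $D\Phi(z)L(z)$. The two polyhedral cones in (2.1) therefore have the same dual cone, and so they coincide. Q.E.D.

For the rest of this section, $P$ has dimension $d$, and $X$ is a compact box containing $P$. A *local description* is a list $G=(G_1,\dots,G_q)$ of affine functions of $(x,y)\in E^d\times E^p$ with the following properties, where $Y=[-1,1]^p$:

- **(L1)** For each $x\in P$ there is $y\in Y$ with $G(x,y)\le0$.
- **(L2)** For some $x\in P$ and $y\in Y$, all components of $G(x,y)$ are negative.

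It is *valid at* $x$ if the existence of $y\in Y$ with $G(x,y)\le 0$ implies $x\in P$. Repeating a function or adding an unused variable changes none of these properties, so several descriptions may be given the same $p$ and $q$.

Let $G^0,\dots,G^d$ be local descriptions. Let $w_0,\dots,w_d$ be nonnegative and continuously differentiable on a neighborhood of $X$. We combine them in the program

$$\begin{aligned}&\text{Minimize } c'x\ \text{ subject to }\ x\in X,\quad y_i\in Y,\quad t_0+\dots+t_d=0,\\&\qquad w_i(x)\,G^i_j(x,y_i)\le t_i\qquad(0\le i\le d,\ 1\le j\le q).\end{aligned} \tag{2.2}$$

The boxes are written as upper and lower bounds on coordinates.

**LEMMA 2.** *Let $\bar x\in X$. Suppose that $I=\{i\mid w_i(\bar x)>0\}$ is not empty and that $G^i$ is valid at $\bar x$ for each $i\in I$. Then:*

(i) *$\bar x$ extends to a feasible point of (2.2) if and only if $\bar x\in P$;*

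(ii) *if $(\bar x,\bar y,\bar t)$ is a Fritz John point of (2.2), then $\bar x$ minimizes $c'x$ on $P$.*

PROOF. (i) If $\bar x\in P$, use (L1) and take $t=0$. If $\bar x\notin P$, the inequalities force $t_i>0$ for $i\in I$ and $t_i\ge0$ for the other $i$. The equality then fails.

(ii) By (i), $\bar x\in P$. Let $\mu_{ij}\ge0$ be the multipliers of the last line of (2.2), and let $\nu$ be that of the equality. Stationarity in $t_i$ gives

$$\sum_j\mu_{ij}=\nu\qquad(0\le i\le d). \tag{2.3}$$

Suppose that $\nu=0$. Then all $\mu_{ij}$ vanish. The gradients of the active bounds are independent, so $u_0>0$. Thus $\bar x$ minimizes $c'x$ on $X$, and hence on $P$.

Otherwise scale the multipliers so that $\nu=1$, and define the affine functions

$$A_i(x)=\sum_j\mu_{ij}G^i_j(x,\bar y_i).$$

For $i\in I$, stationarity in $y_i$ says that $\bar y_i$ minimizes $\sum_j\mu_{ij}G^i_j(\bar x,\cdot)$ on $Y$. The functions are jointly affine, so the same is true with any $x$ in place of $\bar x$. By (L1) and (L2), $A_i$ is nonpositive on $P$ and is not identically zero. Therefore

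$$A_i\le0\ \text{ on } P,\qquad A_i<0\ \text{ on the interior of } P\qquad(i\in I). \tag{2.4}$$

Complementarity gives $\bar t_i=w_i(\bar x)A_i(\bar x)\le0$ for every $i$. These numbers sum to zero, so $A_i(\bar x)=0$ for $i\in I$. For $i\notin I$, the function $w_i$ has a local minimum at $\bar x$, so $\nabla w_i(\bar x)=0$.

All terms containing a derivative of a weight therefore drop out of the stationarity condition in $x$. It becomes

$$u_0c+\sum_{i\in I}w_i(\bar x)\nabla A_i+\xi=0,$$

where $\xi'(x-\bar x)\le0$ for all $x\in X$. It follows that

$$u_0\,c'(x-\bar x)\ \ge\ -\sum_{i\in I}w_i(\bar x)A_i(x)\qquad(x\in P).$$

By (2.4), the right side is nonnegative on $P$ and positive in its interior. Hence $u_0>0$ and $\bar x$ is optimal. Q.E.D.

The next lemma supplies the local descriptions. Its second part concerns a *0/1 family*. By this we mean a family of polytopes $P_\sigma$, indexed by binary strings $\sigma$, each having at least two vertices and only 0/1 vertices, such that one vertex of $P_\sigma$ can be computed from $\sigma$ in polynomial time. The hypothesis of interest is:

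**(A)** *From $\sigma$ and a vertex $v$ of $P_\sigma$, one can compute in polynomial time a rational linear system whose solution set projects onto $K_v$.*

**LEMMA 3.** (i) *There is $\delta>0$ such that every closed axis-parallel cube of side $\delta$ has a local description that is valid at all its points, with $p,q\le\ell(P)$.*

(ii) *For a 0/1 family of full-dimensional polytopes satisfying (A), let $\delta=1/(2(d+1)!)$. From $\sigma$ and the rational center of such a cube, one can compute in polynomial time a local description with integer coefficients that is valid on the cube.*

The proof is given in the Appendix.

**THE SIZE THEOREM.** *Let $P\subset E^d$ be a polytope of dimension $d\ge1$, and let $\ell=\ell(P)$. Every exact formulation of $P$ has at least $\ell$ inequalities. There is an exact formulation of class $C^\infty$ with one equality, at most $3(d+1)\ell+2d$ inequalities, and at most $(d+1)(\ell+1)+d$ variables. Its feasible set is compact, and $\Phi$ is a coordinate projection mapping that set onto $P$.*

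PROOF. Apply (2.1) at a feasible point lying over a vertex $v$. It gives $\operatorname{xc}(K_v)\le m$, which is the lower bound.

For the construction, take $\delta$ from Lemma 3(i). For $i=0,\dots,d$, let grid $i$ consist of the cubes cut out by the hyperplanes on which some $x_r/\delta-i/(d+1)$ is an integer. Let $\chi\ge0$ be a $C^\infty$ function of period one that vanishes near the integers and is positive at distance at least $1/(2d+2)$ from them. Put

$$w_i(x)=\prod_{r=1}^d\chi\Big(\frac{x_r}{\delta}-\frac{i}{d+1}\Big).$$

Each coordinate $x_r$ gives a zero factor for at most one $i$. There are $d$ coordinates and $d+1$ weights, so some weight is positive at every $x$.

Assign to each cube a description from Lemma 3(i), with $p=q=\ell$. In (2.2), let $G^i(x,\cdot)$ be the description assigned to the cube of grid $i$ that contains $x$. The products $w_iG^i_j$ are of class $C^\infty$, because $w_i$ vanishes near the walls of grid $i$.

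Near any point, this program coincides with a program (2.2) with fixed descriptions, and Lemma 2 applies at that point. The feasible set therefore projects onto $P$, and the formulation is exact. The $t_i$ are bounded below and sum to zero, so the feasible set is compact. The counts are read from (2.2). Q.E.D.

Lemma 1, and with it the lower bound, does not require full dimension. The cone at the origin of the cut polytope of the complete graph on $N$ nodes has extension complexity $2^{\Omega(N)}$ (see [15] and [9, Section 2]). This gives the following.

**COROLLARY 1.** *Every exact formulation of the cut polytope on $N$ nodes has $2^{\Omega(N)}$ inequalities, whatever the number of variables and equalities.*

## 3. Exact Quadratic Formulations in Polynomial Time

The functions just constructed store a separate linear system for each of a very large number of cubes. They also use weights that vanish on open sets, which a nonzero polynomial cannot do. We now remove both features.

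The linear systems will be produced by a circuit inside the program. Its input bits will be controlled by a penalty that vanishes to third order where a bit changes. The weights will vanish there to fourth order, so the penalty always dominates.

**THE QUADRATIC FORMULATION THEOREM.** *For a 0/1 family, (A) is equivalent to the following statement.*

**(B)** *From $\sigma$ one can compute in polynomial time an exact formulation of $P_\sigma$ by rational polynomials of degree at most two. From $\sigma$ and a vertex $v$, one can compute in polynomial time a rational feasible point $z$ with $\Phi(z)=v$.*

*When (A) holds, the formulation can be chosen so that all inequalities are linear, the feasible set is compact, and $\Phi$ is a coordinate projection mapping that set onto $P_\sigma$.*

PROOF. If (B) holds, compute $z$ over $v$. By (2.1), $K_v=v+D\Phi(z)L(z)$, and this is the system required in (A).

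Now assume (A), and write $P=P_\sigma$. The affine hull of $P$ is that of any $K_v$, so it can be found by linear programming. Keep a set of coordinates that parametrizes this hull. The resulting full-dimensional 0/1 family still satisfies (A). We may therefore assume that $P$ has dimension $d$; the omitted coordinates are restored in Step 6. Let $X=[0,1]^d$, and take $\delta$ from Lemma 3(ii).

*Step 1. Locating a point by signs.* Let $T(\tau)=\tau^2-2$. This maps $[-2,2]$ into itself. Write $T^s$ for its $s$th iterate, with $T^0$ the identity. Let $R$ be the least integer with $4(d+1)2^{-R}\le\delta$. For $0\le i\le d$, $1\le r\le d$ and $0\le s<R$, define

$$\tau_{ir}(x)=2-\frac{4(1-x_r)}{1+ix_r},\qquad \varphi_{irs}(x)=T^s(\tau_{ir}(x)). \tag{3.1}$$

These functions are smooth near $X$ and take values in $[-2,2]$ on $X$. Number the pairs $(r,s)$ by $l=1,\dots,J$, where $J=dR$, and put

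$$w_i(x)=\prod_{l=1}^J\varphi_{il}(x)^4.$$

Then

$$0\le w_i(x)\le16^J|\varphi_{il}(x)|^3\qquad(x\in X,\ 1\le l\le J). \tag{3.2}$$

We claim that some $w_i$ is positive at each $x\in X$. Let $\rho(\tau)=(2+\tau)/(2-\tau)$. For $|\tau|<2$, direct calculation gives

$$\rho(\tau)^2-\big(2+4\rho(T\tau)\big)\rho(\tau)+1=0.$$

Suppose that $T^s\tau=0$. No earlier iterate equals $\pm2$. Since $\rho(0)=1$, induction backward along the iterates shows that $\rho(\tau)$ and $1/\rho(\tau)$ are algebraic integers.

Now suppose that the coordinate $x_r$ gives a zero factor in both $w_i$ and $w_j$. Then $0<x_r<1$, and

$$\rho(\tau_{ir})=(i+1)\frac{x_r}{1-x_r},\qquad \rho(\tau_{jr})=(j+1)\frac{x_r}{1-x_r}.$$

So $(i+1)/(j+1)$ and its reciprocal are rational algebraic integers, and $i=j$. Each of the $d$ coordinates thus annuls at most one of the $d+1$ weights. This proves the claim.

Call $b\in\{0,1\}^J$ an *$i$-code* of $x$ if $b_l=1$ whenever $\varphi_{il}(x)>0$ and $b_l=0$ whenever $\varphi_{il}(x)<0$. When $w_i(x)>0$, the code is unique, and it locates $x$ as follows.

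Write $\tau_{ir}=2\cos\pi\vartheta$ with $0\le\vartheta\le1$. On $\vartheta$, the map $T$ acts as $\vartheta\mapsto\min(2\vartheta,2-2\vartheta)$. The sign of $\tau_{ir}$ tells which half of $[0,1]$ contains $\vartheta$. By applying inverse branches, the $R$ signs belonging to $r$ give a dyadic interval of length $2^{-R}$ that contains $\vartheta$. From it we compute a rational number in $[-2,2]$ within $8\cdot2^{-R}$ of $\tau_{ir}$. Finally,

$$x_r=\frac{2+\tau_{ir}}{4+i(2-\tau_{ir})},$$

and this function of $\tau_{ir}$ has Lipschitz constant at most $(d+1)/4$ on $[-2,2]$. We obtain each $x_r$ to within $\delta/2$.

This procedure takes polynomial time and gives a rational point for every $b\in\{0,1\}^J$. Apply Lemma 3(ii) with that point as center, and call the result $G^{i,b}$. Every $G^{i,b}$ is a local description, and

$$G^{i,b}\text{ is valid at }x\in X\text{ whenever } w_i(x)>0\text{ and } b \text{ is the } i\text{-code of }x. \tag{3.3}$$

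*Step 2. The circuit.* Give all $G^{i,b}$ the same polynomially bounded $p$ and $q$. Write each coefficient as $\sum_{s<B}2^s\beta_s-2^{B-1}$, with bits $\beta_s$ and a common polynomially bounded $B$. For fixed $\sigma$ and $i$, these bits are computed from $b$ in polynomial time. By the standard simulation of machines by circuits, we can construct in polynomial time a circuit of NAND gates that computes them.

Let $W$ bound the number of inputs and gates in each circuit. Attach a real variable to each input and each gate, with $\zeta_1,\dots,\zeta_J$ attached to the inputs. Let $Z_i$ be the polytope defined by $0\le\zeta_l\le1$ for $l\le J$ and, for each gate $\gamma$ with predecessors $\alpha,\beta$, by the four linear inequalities

$$\max(1-\zeta_\alpha,\,1-\zeta_\beta)\le\zeta_\gamma\le\min(1,\,2-\zeta_\alpha-\zeta_\beta). \tag{3.4}$$

If $\zeta_\alpha,\zeta_\beta\in(0,1)$, the lower bound is positive and is smaller than the upper bound. By induction on the gates, some point satisfies all inequalities of $Z_i$ strictly.

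Let $\zeta(b)\in Z_i$ be the vector of Boolean values of the circuit on input $b$. Both bounds in (3.4) equal the NAND of Boolean arguments, and both are 1-Lipschitz in each argument. The deviation from $\zeta(b)$ at a gate is thus at most the sum of the deviations at its predecessors. Hence

$$\|\zeta-\zeta(b)\|_1\le3^W\sum_{l=1}^J|\zeta_l-b_l|\qquad(\zeta\in Z_i). \tag{3.5}$$

Replace the coefficient bits by the corresponding real variables. This gives functions $G^i_j(x,y,\zeta)$ that are affine in $(x,y)$ for fixed $\zeta$ and affine in $\zeta$ for fixed $(x,y)$. They satisfy

$$G^i_j(x,y,\zeta(b))=G^{i,b}_j(x,y).$$

For $(x,y)\in X\times Y$, each of their partial derivatives in $\zeta$ has absolute value at most $2^B(d+p+1)$.

*Step 3. The program.* Put $\Gamma=16^J3^W2^B(d+p+1)$. With a further variable $e\in E^J$, define

$$\Pi_i(x,\zeta,e)=\sum_{l=1}^J\big[e_l-(2\zeta_l-1)\varphi_{il}(x)^3\big],$$

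$$F_{ij}(x,y,\zeta,e)=w_i(x)\,G^i_j(x,y,\zeta)+\Gamma\,\Pi_i(x,\zeta,e).$$

Each $i=0,\dots,d$ receives its own variables $y_i,\zeta^i,e^i,t_i$. The program is

$$\begin{aligned}&\text{Minimize } c'x\ \text{ subject to }\ x\in X,\quad y_i\in Y,\quad \zeta^i\in Z_i,\quad t_0+\dots+t_d=0,\\&\qquad \pm\varphi_{il}(x)^3\le e^i_l,\qquad F_{ij}(x,y_i,\zeta^i,e^i)\le t_i\qquad\text{for all } i,j,l.\end{aligned} \tag{3.6}$$

Let $x\in X$, $y\in Y$, $\zeta\in Z_i$ and $e_l\ge|\varphi_{il}(x)|^3$ for all $l$. Let $b$ be any $i$-code of $x$. Then

$$\Pi_i=\sum_l\big(e_l-|\varphi_{il}|^3\big)+2\sum_l|\varphi_{il}|^3\,|\zeta_l-b_l|\ \ge0. \tag{3.7}$$

By (3.2), (3.5) and the bound on the derivatives,

$$w_i(x)\,\big|G^i_j(x,y,\zeta)-G^{i,b}_j(x,y)\big|\le\Gamma\sum_l|\varphi_{il}|^3|\zeta_l-b_l|\le\tfrac12\Gamma\,\Pi_i.$$

We arrive at the basic estimate

$$F_{ij}(x,y,\zeta,e)\ \ge\ w_i(x)\,G^{i,b}_j(x,y)+\tfrac12\Gamma\,\Pi_i(x,\zeta,e). \tag{3.8}$$

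For the particular choice

$$\zeta=\zeta(b),\qquad e_l=|\varphi_{il}(x)|^3, \tag{3.9}$$

we have $\Pi_i=0$ and $F_{ij}=w_iG^{i,b}_j$.

*Step 4. The feasible set.* Take a feasible point of (3.6), and choose an $i$-code $b^i$ of $x$ for each $i$. By (3.8), $(x,y,t)$ is feasible for (2.2) with the descriptions $G^{i,b^i}$. By Step 1 and Lemma 2(i), $x\in P$. Conversely, any $x\in P$ extends to a feasible point by (3.9), (L1) and $t=0$.

The $t_i$ are bounded below by (3.8) and sum to zero, so they are bounded. Then (3.7) and (3.8) bound the $e^i$. The feasible set is therefore compact.

*Step 5. The Fritz John points.* Take a Fritz John point of (3.6), marked by bars, and choose codes $b^i$ of $\bar x$. We show that $(\bar x,\bar y,\bar t)$ is a Fritz John point of (2.2) with the descriptions $G^{i,b^i}$. Its feasibility was shown in Step 4, and Lemma 2(ii) will then give optimality.

Let $\mu_{ij}$ be the multiplier of $F_{ij}\le t_i$, let $\eta^\pm_{il}$ be that of $\pm\varphi_{il}^3\le e^i_l$, and let $\nu$ be that of the equality. Stationarity in $t_i$ and in $e^i_l$ gives

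$$\sum_j\mu_{ij}=\nu,\qquad \eta^+_{il}+\eta^-_{il}=\Gamma\nu. \tag{3.10}$$

If $\nu=0$, then all $\mu_{ij}$ and $\eta^\pm_{il}$ vanish. The multipliers of the inequalities of $Z_i$ vanish as well, by stationarity in $\zeta^i$ and strict feasibility of $Z_i$. What remains is a nonzero system of multipliers for (2.2).

Otherwise take $\nu=1$. With $\bar x$ and $\bar y_i$ fixed, $\sum_j\mu_{ij}F_{ij}$ is affine in $(\zeta,e)$. Stationarity and complementarity say that $(\bar\zeta^i,\bar e^i)$ minimizes this function on the polyhedron

$$\{(\zeta,e)\mid \zeta\in Z_i,\ e_l\ge|\varphi_{il}(\bar x)|^3\text{ for all } l\}.$$

Compare its value there with its value at (3.9). By (3.8), $\Pi_i(\bar x,\bar\zeta^i,\bar e^i)=0$. By (3.7), this means

$$\bar e^i_l=|\varphi_{il}(\bar x)|^3\ \text{ for all } l,\qquad \bar\zeta^i_l=b^i_l\ \text{ whenever }\varphi_{il}(\bar x)\ne0. \tag{3.11}$$

The penalty and the constraints on $e^i$ contribute to the stationarity condition in $x$ the terms

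$$3\big[\eta^+_{il}-\eta^-_{il}-\Gamma(2\bar\zeta^i_l-1)\big]\,\varphi_{il}(\bar x)^2\,\nabla\varphi_{il}(\bar x).$$

Each of these is zero. This is clear if $\varphi_{il}(\bar x)=0$. If $\varphi_{il}(\bar x)>0$, then complementarity, (3.10) and (3.11) give $\eta^-_{il}=0$, $\eta^+_{il}=\Gamma$ and $\bar\zeta^i_l=1$. If $\varphi_{il}(\bar x)<0$, they give $\eta^+_{il}=0$, $\eta^-_{il}=\Gamma$ and $\bar\zeta^i_l=0$.

It remains to compare $w_i(x)G^i_j(x,y,\bar\zeta^i)$ with $w_i(x)G^{i,b^i}_j(x,y)$. If $w_i(\bar x)>0$, then $\bar\zeta^i=\zeta(b^i)$ by (3.11) and (3.5), and the two functions are identical. If $w_i(\bar x)=0$, both have value zero and gradient zero at $(\bar x,\bar y_i)$. Thus complementarity and stationarity in $(x,y,t)$ are exactly those of (2.2). The multipliers are not all zero, since $\nu=1$.

*Step 6. Reduction to degree two.* The functions in (3.6), and any coordinates omitted at the start, are evaluated by polynomially many arithmetic operations. The constants have polynomial length, and the only divisions are by $1+ix_r$, which is at least one on $X$.

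Introduce a new variable for the result of each operation, and define it by an equality of degree at most two. For a division, multiply through by the denominator. All inequalities become linear. The new feasible set is the graph of a smooth map over the old one.

At feasible points, the Jacobian of the new equalities with respect to the new variables is triangular with nonzero diagonal. At a Fritz John point of the new program, the old multipliers, including $u_0$, therefore cannot all vanish. Restricting the Lagrangian to the graph and using the chain rule shows that they are Fritz John multipliers for (3.6). By Step 5, the new formulation is exact.

Finally, let $x$ be a vertex. Every $\tau_{ir}$ and every $\varphi_{il}$ equals $\pm2$. Use (3.9), take $t=0$, and find the $y_i$ by linear programming. These values and all intermediate results have polynomial length. This gives the feasible point required in (B). Q.E.D.

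**COROLLARY 2.** *Given a graph with at least two perfect matchings, one can construct in polynomial time a system of linear inequalities and equalities of degree at most two with the following properties. Its solution set is compact and projects onto the perfect matching polytope. The Mangasarian–Fromovitz qualification holds at every feasible point. For every linear cost on the edges, a feasible point is globally optimal if and only if it satisfies the Fritz John conditions.*

PROOF. By Edmonds [16], a perfect matching can be found in polynomial time. The polytope is defined by $x\ge0$, the degree equations, and the inequalities $x(\partial U)\ge1$ for odd node sets $U$. Here $\partial U$ is the set of edges leaving $U$.

Property (A) is due to Ventura and Eisenbrand [8]; we include a short verification. At a perfect matching $M$, the active inequalities are $x_f\ge0$ for $f\notin M$ and the cut inequalities with $|\partial U\cap M|=1$. Fix an edge $f_0\in M$. Delete it, and contract the other edges of $M$. The cuts with $\partial U\cap M=\{f_0\}$ correspond to the cuts separating the ends of $f_0$ in the resulting graph.

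By the max-flow min-cut theorem, these cut inequalities hold exactly when a flow of value at least $1-x_{f_0}$ can be sent between the two ends, with capacities $x_f$. One flow system for each $f_0\in M$ gives (A). Now apply the theorem and Lemma 1. Q.E.D.

The construction uses a polynomial algorithm for linear optimization, and its coefficients are exponentially large, though of polynomial length. We make no claim about conditioning or about the speed of local methods.

Polynomial solvability alone would not give the conclusion. The pyramid over $P_N$ is a 0/1 polytope on which linear optimization is easy. But $P_N$ is a section of the cone at its apex, so by (1.4) and (2.1) all its exact formulations are exponentially large.

## 4. The Cost of Convexity and of Linear Independence

Lemma 1 shows that exactness forces the Mangasarian–Fromovitz qualification. In Corollary 2, this qualification cannot be strengthened to linear independence, and the program cannot be made convex.

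**THE SEPARATION THEOREM.** *Let $N\ge4$ be even, and consider an exact formulation (1.1) of $P_N$.*

(i) *If the gradients of the equalities and active inequalities are linearly independent at some feasible point lying over a vertex, then $m\ge2^{N/2-1}(N/2-1)!$.*

(ii) *If the $g_i$ are convex and the $h_j$ and $\Phi$ are affine, then $m\ge\operatorname{xc}(P_N)-\binom N2$. Hence $m\ge 2^{\Omega(N)}$.*

PROOF. (i) At such a point $z$, the cone $L(z)$ is the sum of a subspace and at most $m$ rays. Its image in (2.1) contains no line, so the subspace is mapped to zero. Hence at most $m$ edges of $P_N$ meet at the vertex.

Let $M$ be the matching at that vertex. If a second perfect matching forms a Hamiltonian cycle with $M$, then these two are the only vertices of the face supported on the cycle. They are therefore adjacent. There are $2^{N/2-1}(N/2-1)!$ such matchings.

(ii) For an odd set $U$, put $s_U(z)=\Phi(z)(\partial U)-1$. Its minimum on $S$ is zero. Choose a minimizer $z_U$. By Lemma 1, it has multipliers $u^U,\lambda^U$ with $u_0=1$. Let $a^U_i\le g_i$ be the affine function tangent to $g_i$ at $z_U$. Conditions (1.2) give the identity

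$$s_U+\sum_iu^U_ia^U_i+\sum_j\lambda^U_jh_j\equiv0. \tag{4.1}$$

Let $z\in S$ satisfy $s_U(z)=0$, and let $u^U_i>0$. By (4.1),

$$0=a^U_i(z)\le g_i(z)\le0.$$

So $z$ minimizes $g_i-a^U_i$, and $a^U_i$ is also the tangent to $g_i$ at $z$. (This is a form of Mangasarian's observation [17] that gradients are constant on the solution set of a convex program.)

Any two odd sets $U$ and $V$ have a common such point $z$. Indeed, they divide the nodes into four classes, of which exactly two are odd. These are either $U\cap V$ and the complement of $U\cup V$, or else $U\setminus V$ and $V\setminus U$. Join the two odd classes by one edge, and match all other nodes within their classes. This matching crosses each of the two cuts once, and we take $z$ over it.

Consequently $a^U_i=a^V_i$ whenever $u^U_i$ and $u^V_i$ are both positive. Call this common function $a_i$, and discard any index $i$ that never has a positive multiplier.

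Let $Q$ be the polyhedron defined by $a_i\le0$, $h=0$, $\Phi\ge0$ and the degree equations for $\Phi$. It contains $S$, so $\Phi(Q)\supset P_N$. By (4.1), every $s_U$ is nonnegative on $Q$, so Edmonds' description gives $\Phi(Q)\subset P_N$. Since $Q$ has at most $m+\binom N2$ inequalities, the assertion follows from (1.4). Q.E.D.

## Appendix

PROOF OF LEMMA 3. (i) Let $C$ be a cube of side $\delta$. If $C$ misses $P$, a single affine function that is negative on $P$ and positive on $C$ is a valid local description. Note that $\ell(P)\ge1$.

Suppose that $C$ meets $P$. Consider a set of facet hyperplanes with no common point in $P$. By compactness, the largest distance from a point of $P$ to these hyperplanes has a positive lower bound. There are finitely many such sets. Hence, for small $\delta$ independent of $C$, the facet hyperplanes meeting $C$ have a common point in $P$. They then have a common vertex $v$. If no facet hyperplane meets $C$, take any vertex.

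For a vertex $v$ lying on all facet hyperplanes that meet $C$,

$$C\cap K_v\subset P. \tag{1}$$

Indeed, a point of $C\setminus P$ violates a facet inequality. The hyperplane of that facet meets $C$, because $C$ also contains a point of $P$. It therefore passes through $v$, and the inequality holds on $K_v$.

It remains to turn a linear formulation of $K_v$ into a local description. Restrict the formulation to the affine hull of its solution set, and delete the inequalities that become constant. Since $K_v$ has dimension $d$, we may choose coordinates $(x,y)$ on this hull in which the map onto $K_v$ is $(x,y)\mapsto x$. The system is now $G(x,y)\le0$, and the interior of its solution set is $\{G<0\}$.

This interior projects onto the interior of $K_v$, which contains the interior of $P$. By keeping only a basis of the columns of coefficients of $y$, we obtain $p\le q\le\ell(P)$.

Choose a feasible $y$ for each vertex of $P$, and a strictly feasible $y$ for one interior point of $P$. Rescale $y$ so that these finitely many vectors lie in $Y$. Then (L2) holds, (L1) follows by convexity, and validity on $C$ follows from (1).

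(ii) We use the polynomial solvability of linear programs and the following two results.

- For a 0/1 polytope with a known vertex, suppose that one can, in polynomial time, either improve a given vertex for a given rational cost or report that it is optimal. Then linear optimization takes polynomial time [18].
- For rational polytopes whose vertices have polynomially bounded length, polynomial-time optimization and separation are equivalent. Either one allows us to find a point or report emptiness, and to write a given rational point of the polytope as a convex combination of at most $d+1$ vertices [19, Chapter 6].

We first show that (A) gives optimization over $P$. For a vertex $v$, consider

$$\Big\{\xi\in K_v-v\ \Big|\ \sum_r(1-2v_r)\xi_r=1\Big\}.$$

This is a polytope with vertices $(\hat v-v)/\|\hat v-v\|_1$, where $\hat v$ runs over the neighbors of $v$. By (A), lexicographic linear programming finds a vertex $\xi$ of it that minimizes $c'\xi$. If $c'\xi\ge0$, then $v$ is optimal. Otherwise $v+\operatorname{sign}\xi$ is a better vertex. The first result above now applies.

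We can therefore separate over $P\cap C$, and either find a point $a\in P\cap C$ or learn that there is none. In the second case, we separate the center of $C$ from $P+[-\delta/2,\delta/2]^d$, over which we can also optimize. This gives an affine function that is negative on $P$ and positive on $C$.

In the first case, write $a$ as a convex combination of at most $d+1$ vertices. Let $v$ have weight at least $1/(d+1)$. By Cramer's rule, each facet of $P$ has an integer inequality $f'x\le f_0$ with $\|f\|_1\le d!$. If its hyperplane meets $C$, then

$$0\le f_0-f'v\le(d+1)(f_0-f'a)\le(d+1)\,d!\,\delta=\tfrac12.$$

The integer $f_0-f'v$ is therefore zero, and (1) holds.

Obtain a system for $K_v$ from (A). Its implicit equalities can be found and eliminated in polynomial time, giving $G(x,y)\le0$ as in (i).

The vertices of $P$ have polynomial length. So does the barycenter of any $d+1$ affinely independent vertices, which is an interior point. By the standard bounds on solutions of rational linear systems, the vectors $y$ chosen in (i) can all be taken within a bound computable from the length of $G$ and having polynomially many digits. Rescale $y$ by this bound and clear denominators. Q.E.D.
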